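# A Tangent-Plane Proof of Convergence for Greedy Message Passing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kale, Holtmann-Rice, Kumar, Yan and Yu bound the error of a greedy message passing algorithm that approximates a loss from blockwise scores. This note gives a simpler proof of their bound. When the residual at step $t$ is scaled by $t(t+1)$, it stays constant on every label that the step updates. One tangent-plane inequality therefore charges all growth of the scaled error to the skipped labels, whose gradients are small. Summing over the steps proves the theorem, with its logarithmic factor removed.

## FIELD

This note concerns the analysis of loss approximation by dual decomposition in learning problems with many labels.

## BACKGROUND

Inner product search can locate the few labels that dominate a loss, but it works best in low dimension. The method of Kale et al. [1], also published by Yen et al. [2], splits the features into $B$ blocks and searches each block separately. It then reconciles the blocks through correction vectors called messages. To keep the messages sparse, each step updates only the labels whose gradient exceeds a threshold $\tau_2$ in magnitude.

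The main guarantee is Theorem 2 of [1]. For a convex $1/\mu$-smooth loss with optimal messages $\Lambda^*$, the suboptimality at step $t$ is at most

$$\frac{2B\|\Lambda^*\|^2}{\mu(t+2)}+2\tau_2\ln(t)\,\|\Lambda^*\|_1. \tag{1}$$

## SUMMARY

Section 2.2 proves (1) for the same algorithm, under the same hypotheses, for every $t\ge1$. The proof takes the tangent plane of the loss at the point reached *after* each step. The updated labels then cancel exactly, and a single inner product over the skipped labels remains to be bounded. No result of [1] and no convergence theorem for another method is used.

## DETAILED DESCRIPTION

The only earlier proof of (1) that I know is that of the original authors, which follows the Frank–Wolfe analysis (see Jaggi [3]). It transfers smoothness to an objective in $BK$ variables, where $K$ is the number of labels, and bounds that objective by a quadratic at every step. It then compares the truncated update with the full update and uses convexity to obtain a recurrence. An induction, left to the reader together with its base case, gives (1).

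A second body of work solves such recurrences by summing with the weights $t(t+1)$; see Freund and Grigas [4] and Bansal and Gupta [5]. Freund and Grigas also show that additive oracle errors do not accumulate. I borrow these weights. They already remove the logarithm when applied to the recurrence in [1], so I claim no new idea for that improvement. This route dispenses with the induction, but keeps the whole derivation of the recurrence.

A third body of work applies convexity at the newly averaged point. This device is due to Nesterov and Shikhman [6] and Cutkosky [7], and inequality (6) below is an instance of it. Cutkosky, and Martínez-Rubio and Pokutta [8], also use the previous gradient to predict the new one in their optimistic algorithms.

The observation added here is that this device cancels every label that greedy message passing updates. The stepwise quadratic bound, the smoothness of the $BK$-variable objective, and the comparison of update directions all become unnecessary. The original argument is already brief, so the saving lies mainly in the number of ingredients. Section 3 shows that the cancellation also gives faster rates that the Frank–Wolfe recurrence does not imply.

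### 1. Problem Setup

Let $L:\mathbb R^K\to\mathbb R$ be convex and $1/\mu$-smooth, meaning that

$$\|\nabla L(u)-\nabla L(v)\|\le \|u-v\|/\mu\qquad\text{for all }u,v.$$

Unmarked norms are Euclidean. The search stage supplies one approximate score vector $\tilde z_j\in\mathbb R^K$ for each block $j\in[B]$. These vectors may be arbitrary. The quantity to be approximated is $L(\tilde z)$, where $\tilde z=\sum_j\tilde z_j$.

Throughout, $\mathbb E$ denotes the average $\frac1B\sum_{j=1}^B$ over blocks.

### 2. Loss Decomposition

For messages $\Lambda=(\lambda_1,\dots,\lambda_B)\in\mathbb R^{BK}$, put

$$G(\Lambda)=\mathbb E\,L\big(B(\tilde z_j+\lambda_j)\big).$$

Let $\Lambda^*$ have components $\lambda_j^*=\tilde z/B-\tilde z_j$. Substitution gives $\sum_j\lambda_j^*=0$ and $G(\Lambda^*)=L(\tilde z)$.

The next statement and its proof are from [1]. It explains why $G(\Lambda)-G(\Lambda^*)$ is called a suboptimality gap, and it is not needed afterwards.

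**Theorem 1.** *Among messages with $\sum_j\lambda_j=0$, the function $G$ is minimized at $\Lambda^*$.*

**Proof.** The points $B(\tilde z_j+\lambda_j)$ average to $\tilde z$, so Jensen's inequality gives $G(\Lambda)\ge L(\tilde z)$. ∎

#### 2.1 Loss Decomposition Guided Search

The message passing loop of [1, Algorithm 2] is as follows. Convexity of $L$ and the zero initialization are not repeated in the statement of Theorem 2 in [1], but its proof uses both.

**Algorithm (Greedy Message Passing).** Start with $\Lambda=0$. For $t=1,2,\dots$:

1. Let $\mathcal A_t$ be the set of labels $k$ such that $\big|[\nabla L(B(\tilde z_j+\lambda_j))]_k\big|>\tau_2$ for some block $j$.
2. For every $k\in\mathcal A_t$ and every $j\in[B]$, set
$$[\lambda_j]_k\leftarrow\frac{t}{t+2}[\lambda_j]_k+\frac{2}{t+2}[\lambda_j^*]_k.$$

#### 2.2 Error Analysis

Let $\Delta_t$ be the value of $G(\Lambda)-G(\Lambda^*)$ at the start of step $t$, and abbreviate

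$$C=B\|\Lambda^*\|^2/\mu,\qquad \delta=\tau_2\|\Lambda^*\|_1.$$

**Theorem 2 (Greedy Message Passing).** *For every $t\ge1$,*

$$\Delta_t\le\min\left\{\frac C2,\ \frac{2C}{t+2}+\delta\right\}. \tag{2}$$

This implies (1), whether the gap is measured before or after step $t$. For $t=1$, use $C/2\le 2C/3$. For $t\ge2$, use $1\le2\ln t$.

**Proof.** Work in block $j$ and suppress its index. Let $r_s$ be the residual $B(\lambda_j-\lambda_j^*)$ at the start of step $s$, so that the block evaluates $L$ at $\tilde z+r_s$. Put

$$h_s=L(\tilde z+r_s)-L(\tilde z),\qquad g_s=\nabla L(\tilde z+r_s).$$

Then $\Delta_s=\mathbb E\,h_s$. Initially $r_1=-B\lambda_j^*$, and each step shrinks the same coordinates by the same factor in all blocks. Hence, for all $s$,

$$\mathbb E\,r_s=0,\qquad \mathbb E\|r_s\|^2\le\mu C,\qquad \tau_2\,\mathbb E\|r_s\|_1\le\delta. \tag{3}$$

The first bound in (2) follows at once:

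$$\Delta_t=\int_0^1\mathbb E\big\langle\nabla L(\tilde z+\theta r_t)-\nabla L(\tilde z),\,r_t\big\rangle\,d\theta\le\int_0^1\theta C\,d\theta=\frac C2. \tag{4}$$

For the second, split $r_s=a_s+b_s$, where $a_s$ is supported on $\mathcal A_s$ and $b_s$ on the skipped labels. The update is $r_{s+1}=r_s-\frac2{s+2}a_s$, or equivalently

$$(s+2)\,r_{s+1}-s\,r_s=2b_s. \tag{5}$$

The tangent plane of $L$ at $\tilde z+r_{s+1}$ lies below $L$ at both $\tilde z+r_s$ and $\tilde z$. Weighting these two facts by $s$ and $2$, and using (5), gives

$$(s+2)h_{s+1}-s\,h_s\le s\langle g_{s+1},r_{s+1}-r_s\rangle+2\langle g_{s+1},r_{s+1}\rangle=2\langle g_{s+1},b_s\rangle. \tag{6}$$

On skipped labels the entries of $g_s$ have magnitude at most $\tau_2$. Also $\|g_{s+1}-g_s\|\le\frac{2\|a_s\|}{\mu(s+2)}$ by smoothness, and $2\|a_s\|\|b_s\|\le\|r_s\|^2$ by orthogonality. So (3) gives

$$\mathbb E\langle g_{s+1},b_s\rangle\le\mathbb E\left[\tau_2\|b_s\|_1+\frac{2\|a_s\|\|b_s\|}{\mu(s+2)}\right]\le\delta+\frac C{s+2}. \tag{7}$$

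Multiply (6) by $s+1$, average over blocks, and sum over $1\le s<t$. The left side telescopes, and $2\Delta_1\le C$ by (4), so

$$t(t+1)\Delta_t\le C+\sum_{s=1}^{t-1}2(s+1)\,\mathbb E\langle g_{s+1},b_s\rangle. \tag{8}$$

By (7), with the leading $C$ absorbed into a term $s=0$, the right side is at most

$$\sum_{s=0}^{t-1}\left(2(s+1)\delta+2C\,\frac{s+1}{s+2}\right)\le t(t+1)\delta+2Ct\,\frac{t+1}{t+2}.$$

Divide by $t(t+1)$. ∎

In particular, the gap is at most $\epsilon$ once $\tau_2\|\Lambda^*\|_1\le\epsilon/2$ and $t\ge4B\|\Lambda^*\|^2/(\mu\epsilon)$.

### 3. Practical Considerations

The following remarks are not part of the proof of Theorem 2.

**Choice of Threshold.** The coefficient of $\delta$ in (2) cannot be lowered. Take $K=1$, $B=2$ and $\tilde z_1=-\tilde z_2=M/2$, with $M\ge\mu\tau_2>0$. Let $L(u)$ be $u^2/(2\mu)$ for $|u|\le\mu\tau_2$ and $\tau_2|u|-\mu\tau_2^2/2$ otherwise. Since $|L'|\le\tau_2$, no update ever occurs. Thus $\delta=\tau_2M$ and $\Delta_t=\delta-\mu\tau_2^2/2$ for all $t$. Now let $t\to\infty$ and then $M\to\infty$.

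**Stable Active Sets.** Let $N$ count the steps $s<t$ with $\mathcal A_{s+1}\not\subseteq\mathcal A_s$. Then

$$\Delta_t\le\frac{(1+2N)\,C}{t(t+1)}+\delta.$$

Indeed, if $\mathcal A_{s+1}\subseteq\mathcal A_s$, the entries of $g_{s+1}$ on the support of $b_s$ have magnitude at most $\tau_2$. The corresponding summand in (8) is then at most $2(s+1)\delta$. By (7), each of the other $N$ summands exceeds that amount by at most $2C$.

**Multiclass Cross-Entropy.** Let $L(u)=\ln\sum_k e^{u_k}-u_y$, for which one may take $\mu=1$, and put $R=B\|\Lambda^*\|_\infty$. With no assumption on the active sets,

$$\Delta_t\le\frac{(1+8R)\,C}{t(t+1)}+e\,\delta.$$

To see this, note that step $s$ moves each coordinate of $\tilde z+r_s$ by at most $2R/(s+2)$. Each softmax probability $p_k$ therefore grows by a factor of at most $e^{4R/(s+2)}$. The same holds for the gradient magnitudes, which are $p_k$ for $k\ne y$ and $\sum_{i\ne y}p_i$ for $k=y$. When $s+2\ge4R$, the summand in (8) is thus at most $2(s+1)e\delta$. There are at most $4R$ other summands, and by (7) each is at most $2(s+1)\delta+2C$.

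## REFERENCES CITED

[1] S. C. Kale, D. Holtmann-Rice, S. Kumar, E. Yan and X. Yu, "Systems and Methods for Evaluating a Loss Function or a Gradient of a Loss Function via Dual Decomposition," U.S. Patent 10,510,021 B1, 2019.

[2] I. E.-H. Yen, S. Kale, F. Yu, D. Holtmann-Rice, S. Kumar and P. Ravikumar, "Loss Decomposition for Fast Learning in Large Output Spaces," *ICML*, PMLR 80, 2018, pp. 5640–5649.

[3] M. Jaggi, "Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization," *ICML*, 2013.

[4] R. M. Freund and P. Grigas, "New Analysis and Results for the Frank-Wolfe Method," arXiv:1307.0873.

[5] N. Bansal and A. Gupta, "Potential-Function Proofs for First-Order Methods," arXiv:1712.04581.

[6] Yu. Nesterov and V. Shikhman, "Quasi-monotone Subgradient Methods for Nonsmooth Convex Minimization," *Journal of Optimization Theory and Applications*, 2015, doi:10.1007/s10957-014-0677-5.

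[7] A. Cutkosky, "Anytime Online-to-Batch Conversions, Optimism, and Acceleration," arXiv:1903.00974.

[8] D. Martínez-Rubio and S. Pokutta, "Beyond Short Steps in Frank-Wolfe Algorithms," arXiv:2501.18773.
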